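# Selective Trimmed Average Under Model Flipping: An Attack That Acts as a Lasso Penalty in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selective trimmed average (SETA) protects federated learning (FL) by trimming the exchanged parameters coordinate by coordinate. The attack that hurt it most in its original experiments was model flipping, in which adversaries post the negative of their parameters. We determine what SETA learns under this attack. For losses with Lipschitz gradients and standard diminishing step sizes, every limit satisfies Lasso-type optimality conditions. The limit exists and is unique if the average loss is strongly convex and the local curvatures are close enough. In Gaussian linear regression with any fixed dimension and local sample size, the learned model tends to an explicit square-root Lasso as the number of agents grows. The attack can also help. For isotropic Gaussian features, local samples exceeding the sparsity, zero initialization, and small steps, about $\sqrt{n\log m}$ flipping agents out of $n$ give SETA the minimax rate of sparse regression in dimension $m$, under polynomial scaling conditions, even if $m$ exceeds the total number of samples.**

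***Index Terms*—Adversarial attacks, distributed optimization, implicit regularization, Lasso, resilient federated learning (FL).**

## I. Introduction

In federated learning (FL), agents with private datasets train a common model by repeatedly combining their parameters. Since one adversary can move an average anywhere, resilient algorithms discard extreme values first. The SETA algorithm of Kaheni, Lippi, Gasparri, and Franceschelli [1] does so in a shared memory, with each agent always keeping its own value.

Four attacks are tested in [1], including one that solves an optimization problem to maximize its effect. Yet SETA suffers most from *model flipping*, used also in [2], where an adversary merely changes the sign of its parameters. On non-IID MNIST, the accuracy is 82.4% under flipping and at least 92.9% under the other attacks. This is curious, because a flipped model is typically a gross outlier and gets trimmed. We therefore ask: *which model does SETA learn under model flipping?*

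Existing theory gives regions and error bounds. For scalar problems, the states approach an interval determined by the regular losses [3], [4], and in higher dimension a bounded region is available [5]. Statistical rates for trimming are proved in [6] and [7], and tight worst-case errors under gradient dissimilarity in [8]. Convergence itself is delicate, since no nonaffine aggregation rule preserves the monotonicity of all convex gradients [9].

Our answer is that the adversaries impose an $\ell_1$ penalty. A flipped value lies on the side of the regular values that faces the origin. It uses up the trimming on that side, so the retained regular values lean toward zero. The size of this bias depends on the spread of the regular gradients, and not on the size of the flipped value.

The closest idea we know of is in RSA [10], where a designed $\ell_1$ coupling makes adversarial messages act only through signs. Fixed "phantom" entries in a median go back to Moulin [11], and soft thresholding is known to be a median with a zero entry [12]. Resilient sparse learning, for example [13], builds sparsity into the algorithm. In SETA there is no penalty or threshold, and the regularization comes from the attack. We are not aware of an earlier result of this kind.

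For Lipschitz gradients and the step sizes of Assumption 1, we contribute the following.

1) Every limit of SETA under flipping satisfies conditions of the same form as those of the Lasso [14]. Strong convexity and similar curvatures ensure global convergence (Theorem 1).
2) In Gaussian regression, the many-agent limit is exactly the square-root Lasso [15] of the population risk. No relation is needed between dimension, conditioning, and local sample size (Theorem 2).
3) In sparse isotropic Gaussian regression, with enough local samples, zero initialization, and small steps, a few flipping agents remove all irrelevant features and yield the error rate of the Lasso (Theorem 3).

Section II collects the tools. Sections III and IV describe the algorithm and the attack. Section V contains the deterministic analysis, Section VI treats regression, and Section VII concludes.

### A. Notation

Vectors are bold, superscript $z$ denotes a coordinate, and $\|\cdot\|$ is the Euclidean or spectral norm. As in [1], we assume $n\ge 4F+1$, and we take $F\ge1$.

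| Symbol | Meaning |
|---|---|
| $n$, $m$ | Number of agents, model dimension |
| $F$, $q=n-2F$ | Values trimmed on each side, values retained |
| $a\le F$, $r=n-a$ | Numbers of adversarial and regular agents |
| $\mathcal V_r$ | Set of regular agents |
| $\mathbf w_i$, $f_i$ | Posted state and loss of agent $i$ |
| $\mathbf x$ | Coordinatewise trimmed average of all $n$ states |

The letter $C$ denotes absolute constants. The letter $K$ and the symbol $O(\cdot)$ denote constants that may depend on the instance and the run, but not on time. All may change from line to line.

## II. Preliminaries

### A. Shifted Trimmed Averages

For $\mathbf g\in\mathbb R^r$ with sorted entries $g_{(1)}\le\dots\le g_{(r)}$, define

$$U(\mathbf g)=\frac1q\sum_{j=F+1}^{F+q}g_{(j)},\qquad D(\mathbf g)=\frac1q\sum_{j=F-a+1}^{F-a+q}g_{(j)}.\tag{1}$$

Then $D(\mathbf g)=-U(-\mathbf g)\le U(\mathbf g)$.

*Lemma 1:* Let $M$ be a convex combination of $U$ and $D$. For all $\mathbf g,\mathbf g'$, there is $\mathbf p\in[0,1/q]^r$ with $\sum_ip_i=1$ and $M(\mathbf g)-M(\mathbf g')=\langle\mathbf p,\mathbf g-\mathbf g'\rangle$.

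*Proof:* The segment from $\mathbf g'$ to $\mathbf g$ splits into finitely many pieces on which $U$ and $D$ are averages of $q$ fixed entries. Average the corresponding weight vectors along the segment. ■

### B. Ancillary Definitions and Lemmas

The next notion uses the statistic of a classical test of symmetry [16].

*Definition 1:* Let $P_t$ and $M_t$ count the entries of $\mathbf g$ above $t$ and below $-t$, respectively. We call $\mathbf g$ *balanced* if $|P_t-M_t|<a$ for all $t\ge0$.

*Lemma 2:* Let $1\le a\le F/2$. A vector with independent, symmetric, continuous entries is balanced with probability at least $1-2e^{-a^2/(2r)}$. If $\mathbf g$ is balanced and $t_0$ is the $(q+1)$th smallest of the $|g_i|$, then

$$\frac{t_0}{q}\le U(\mathbf g)\le\frac{2a}{q}\sqrt{\frac2F}\,\|\mathbf g\|,$$

and the same bounds hold for $-D(\mathbf g)$.

*Proof:* Given the magnitudes, the differences $P_t-M_t$ are partial sums of $r$ independent signs. The first claim is thus Hoeffding's maximal inequality [17].

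Let $\chi(j)=\min\{(j-F)_+,q\}$. Counting the retained entries above $t$ and below $-t$ gives

$$qU(\mathbf g)=\int_0^\infty\big[\chi(P_t+a)-\chi(M_t)\big]\,dt.$$

For balanced $\mathbf g$, the integrand lies in $[0,2a]$. If $t<t_0$, then $2F\le(P_t+a)+M_t\le n$. Since $P_t+a>M_t$, we get $P_t+a>F$ and $M_t<F+q$, so the integrand is at least $1$. It vanishes unless $P_t>F-a\ge F/2$, which requires $t^2F/2<\|\mathbf g\|^2$. Finally, $-\mathbf g$ is balanced too. ■

*Lemma 3 [18, Cor. 5.35]:* With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times s$ standard Gaussian matrix, $s\le N$, lie within $\sqrt s+t$ of $\sqrt N$.

*Lemma 4 [19]:* If a set-valued map $\mathcal T$ on $\mathbb R^s$ is upper semicontinuous, grows at most linearly, and has nonempty compact convex values, then $\dot{\mathbf y}\in-\mathcal T(\mathbf y)$ has a locally absolutely continuous solution on $[0,\infty)$ from every initial point.

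## III. Federated Learning With SETA

Fix a step $k$ and a coordinate $z$, and discard the $F$ highest and $F$ lowest posted values. Let $x^z(k)$ be the mean of the remaining $q$ values, and let $\Pi$ be the projection onto the interval they span. In SETA, an agent whose value was discarded substitutes it for the nearest retained one. Hence [1, Algorithm 1] reads

$$l_i^z(k)=x^z(k)+\frac{w_i^z(k)-\Pi w_i^z(k)}{q},\tag{2}$$

$$\mathbf w_i(k+1)=\mathbf l_i(k)-c(k)\nabla f_i(\mathbf w_i(k)).\tag{3}$$

Considering whether $w_i^z$ is low, retained, or high gives the equivalent form

$$q\,l_i^z=w_i^z+\big(\text{sum of the } q-1 \text{ middle values of the other } n-1 \text{ agents}\big).\tag{4}$$

Our results therefore also apply to BRIDGE-T [7] on a complete graph.

*Assumption 1:* All $\nabla f_i$ are Lipschitz. The steps $c(k)>0$ are nonincreasing, tend to zero, and satisfy $1/c(k+1)-1/c(k)\le\Lambda$ for a constant $\Lambda$.

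This assumption holds throughout. It implies $\sum_kc(k)=\infty$ and covers the schedule used in [1].

## IV. Model Flipping Attack and Problem Statement

A flipping agent may or may not remember its unflipped state. We cover both readings and add a third behavior. Each adversary $j$ follows one of these rules at all times.

1) It runs (3) and (4) with a private state $\tilde{\mathbf w}_j$ in place of $\mathbf w_j$, and posts $-\tilde{\mathbf w}_j$.
2) It applies (3) and (4) to the posted states, and posts the negative of the result.
3) It posts $\mathbf 0$, as would a memory area that is never written.

Our problem is to find the limit of the regular states. Let $U^z(\mathbf w)$ and $D^z(\mathbf w)$ be the averages (1) of $(\partial_zf_i(\mathbf w))_{i\in\mathcal V_r}$. By Lemma 1, they are Lipschitz in $\mathbf w$. Define $\mathcal T(\mathbf w)=\prod_z\mathcal T^z(\mathbf w)$, where

$$\mathcal T^z(\mathbf w)=\begin{cases}\{U^z(\mathbf w)\},&w^z>0,\\ [D^z(\mathbf w),U^z(\mathbf w)],&w^z=0,\\ \{D^z(\mathbf w)\},&w^z<0.\end{cases}\tag{5}$$

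Equivalently, $\mathcal T^z=\frac12(U^z+D^z)+\frac12(U^z-D^z)\,\partial|w^z|$. Thus $\mathbf 0\in\mathcal T(\mathbf w)$ has the form of the Lasso optimality conditions, with penalty weights $(U^z-D^z)/2$.

## V. Mathematical Analysis

We first locate all posted states relative to $\mathbf x(k)$. Next, we show that $\mathbf x(k)$ follows $\dot{\mathbf y}\in-\mathcal T(\mathbf y)$, and we deduce its limit. Since the states are not assumed bounded, errors are measured against

$$\rho(k)=1+\max_{k'\le k}\max_{i\in\mathcal V_r}\|\mathbf w_i(k')\|_\infty.$$

### A. Agents Consensus

*Lemma 5:* Let $\theta_j$ equal $1$, $(q-1)/(q+1)$, and $0$ under rules 1), 2), and 3), respectively. For regular $i$ and adversarial $j$, the vectors

$$\mathbf w_i(k)-\mathbf x(k),\qquad\mathbf x(k+1)-\mathbf x(k),\qquad\mathbf w_j(k)+\theta_j\mathbf x(k)$$

are $O(c(k)\rho(k))$. If all states start at zero and $c(0)$ is small enough, the constants depend on the schedule only through $\Lambda$.

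*Proof:* Suppose that a nonnegative sequence satisfies

$$e(k+1)\le\big(\tfrac13+Kc(k)\big)e(k)+Kc(k)\rho(k).\tag{6}$$

We have $c(k)/c(k+1)\le1+\Lambda c(k)$, and $\rho$ is nondecreasing. So the ratio $t=e/(c\rho)$ obeys $t(k+1)\le t(k)/2+2K$ once $c(k)$ is small. Hence $e=O(c\rho)$, with the stated uniformity.

The map $w\mapsto w-\Pi w$ is 1-Lipschitz, $q\ge3$, and the regular gradients are $O(\rho)$. By (2) and (3), the sup-norm diameter of the regular states satisfies (6). Because $a\le F$, all middle values in (2) and (4) lie in the range of the regular values. This proves the first claim. It also gives $\mathbf w_i(k+1)=\mathbf x(k)+O(c\rho)$, and hence the second.

Under rule 1), put $\mathbf e=\tilde{\mathbf w}_j-\mathbf x$. Under rule 2), put $\mathbf e=\mathbf w_j+\theta_j\mathbf x$. By (4), and by $\theta_j(q+1)=q-1$ in the second case,

$$\mathbf e(k+1)=\pm\big(\mathbf e(k)/q-c(k)\nabla f_j\big)+O(c\rho).$$

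The gradient is $O(\rho+\|\mathbf e\|)$, so (6) applies again. Rule 3) is trivial. ■

### B. Limit Dynamics

Comparing a recursion with a differential inclusion is a standard method [20]. The difficulty here is that the disagreement among agents is as large as one gradient step, and determines the drift. We handle it on blocks of steps, using order-preserving maps that commute with constants, as in [21].

*Lemma 6:* Let $c=c(k)\le1$, $H=\lceil c^{-1/2}\rceil$, $h=cH$, and $\rho=\rho(k)$. There is a continuous piecewise affine path $\mathbf y:[0,h]\to\mathbb R^m$ with $\mathbf y(0)=\mathbf x(k)$ such that:

1) the path, and all regular states at steps $k,\dots,k+H$, lie within $Kh\rho$ of $\mathbf x(k)$;
2) $\operatorname{dist}(-\dot{\mathbf y}(t),\mathcal T(\mathbf y(t)))\le Kh\rho$ for almost every $t$;
3) $\|\mathbf x(k+H)-\mathbf y(h)\|\le Kh^2\rho$.

The constants are uniform in the sense of Lemma 5.

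*Proof:* Note that $\sqrt c\le h\le2\sqrt c$. Each step multiplies $\rho(\cdot)$ by at most $1+Kc$, so $\rho(k+H)=O(\rho)$. Lemma 5 then gives 1) for the states. Fix $z$, put $g_i=\partial_zf_i(\mathbf x(k))$, and write $U,D$ for $U(\mathbf g),D(\mathbf g)$. In the block, $0\le c-c(k')\le\Lambda ch$, and therefore

$$c(k')\,\partial_zf_i(\mathbf w_i(k'))=cg_i+O(ch\rho).\tag{7}$$

*Step 1 (extreme systems).* Let $\Psi^-$ map the regular values to $(l_i^z)_{i\in\mathcal V_r}$ when all adversarial values lie below them. Define $\Psi^+$ likewise, with the adversarial values above. By (4), both maps are well defined, preserve order, and commute with adding a constant. For arbitrary adversarial values, $(l_i^z)$ lies between the two.

Put $p_i=-cg_i$, let $\Pi$ project onto $[p_{(F-a+1)},p_{(F-a+q)}]$, and set

$$\xi_i=p_i+\frac{p_i-\Pi p_i}{q-1}=O(c\rho).$$

With the adversaries below, $\boldsymbol\xi$ and $\mathbf p$ have the same retained values, whose mean is $D(\mathbf p)=-cU$. By (2), $\Psi^-(\boldsymbol\xi)_i=-cU+(p_i-\Pi p_i)/(q-1)$, that is,

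$$\Psi^-(\boldsymbol\xi)-c\mathbf g=\boldsymbol\xi-cU\mathbf 1.\tag{8}$$

By symmetry, $\Psi^+$ has such a vector with $D$ in place of $U$.

Write $x_\tau=x^z(k+\tau)$. The regular values at step $k+\tau$ equal $\boldsymbol\xi+x_\tau\mathbf 1+O(c\rho)$. Iterate (8) and its counterpart, using order preservation and adding the errors (7). For $0\le\tau\le\tau'\le H$ and $\epsilon=Kh^2\rho$, this gives

$$-(\tau'-\tau)cU-\epsilon\le x_{\tau'}-x_\tau\le-(\tau'-\tau)cD+\epsilon.\tag{9}$$

Take $K$ large. If $x_\tau,\dots,x_{\tau'}$ all exceed $\epsilon$, Lemma 5 puts every adversary below every regular agent at those steps. Then $\Psi^-$ acts exactly, so the upper bound in (9) holds with $U$ in place of $D$. The symmetric statement holds below $-\epsilon$.

*Step 2 (the path).* Let $y^z$ be the gradient flow of the convex function $y\mapsto\max\{Uy,Dy\}$, started at $x_0$. It is monotone and has at most two affine pieces. Its velocity is $-U$ where it is positive, is $-D$ where it is negative, and always lies in $[-U,-D]$. This completes 1), and 2) follows because $U^z$ and $D^z$ are Lipschitz.

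For 3), let $\tau$ be the last index with $x_\tau\le y^z(c\tau)+\epsilon$. The later indices form at most two runs, one with $y^z\ge0$ and one with $y^z<0$.

- On a run with $y^z\ge0$, we have $x>\epsilon$. Thus $x$ has velocity at most $-U$, up to a total error $\epsilon$, while $y^z$ has velocity at least $-U$.
- On a run with $y^z<0$, the path has velocity $-D$, and (9) applies to $x$.

So $x-y^z$ grows by at most $\epsilon$ on each run, and by $O(c\rho)$ on the step entering it. Hence $x_H\le y^z(h)+O(\epsilon)$. The lower bound is symmetric. ■

From a step $k_0$, we divide time into consecutive blocks with starting steps $k_j$ and lengths $h_j$, and write $\rho_j=\rho(k_j)$. Then $h_j\to0$ and $\sum_jh_j=\infty$.

*Lemma 7:* Let $V\ge0$ be Lipschitz with $\|\mathbf y\|\le K(1+V(\mathbf y))$, and let $b\ge0$, $\gamma>0$. Suppose that along every continuous piecewise affine path, at almost every time with $V(\mathbf y)>b$,

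$$\tfrac{d}{dt}V(\mathbf y)\le-\gamma V(\mathbf y)+K\operatorname{dist}(-\dot{\mathbf y},\mathcal T(\mathbf y)).\tag{10}$$

Then $\limsup_kV(\mathbf w_i(k))\le b$ for all $i\in\mathcal V_r$.

*Proof:* Let $W_j=(V(\mathbf x(k_j))-b)_+$. Lemma 6 gives

$$W_{j+1}\le e^{-\gamma h_j}W_j+Kh_j^2\rho_j.\tag{11}$$

For large $k_0$, it also gives $\rho_{j+1}\le\max\{\rho_j,\,1+\|\mathbf x(k_j)\|+\rho_j/2\}$. By induction, $\rho_j\le KB_j$, where $B_j=\max\{\rho_0,W_0,\dots,W_j\}$ and $K$ does not depend on $k_0$. For $k_0$ large enough, (11) then implies $W_{j+1}\le B_j$. Thus $B_j$ is constant and $\rho_j$ is bounded. The last term of (11) is therefore $o(h_j)$, which forces $W_j\to0$. Lemma 6 transfers the conclusion to all regular states. ■

### C. Limit Model

Let $\bar f$ be the average regular loss. We measure the difference in curvature by a constant $\delta$ such that, for all $\mathbf w,\mathbf w'$,

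$$\frac1r\sum_{i\in\mathcal V_r}\|\nabla(f_i-\bar f)(\mathbf w)-\nabla(f_i-\bar f)(\mathbf w')\|^2\le\delta^2\|\mathbf w-\mathbf w'\|^2.$$

This places no restriction on the distances between local minimizers.

*Lemma 8:* Let $\bar f$ be $\mu$-strongly convex and $\nu=\mu-\delta\sqrt{(2F-a)/q}>0$. Then

$$\langle\mathbf v-\mathbf v',\mathbf w-\mathbf w'\rangle\ge\nu\|\mathbf w-\mathbf w'\|^2\quad\forall\,\mathbf v\in\mathcal T(\mathbf w),\ \mathbf v'\in\mathcal T(\mathbf w'),\tag{12}$$

and $\mathcal T$ has exactly one zero.

*Proof:* Write $v^z=t_zU^z(\mathbf w)+(1-t_z)D^z(\mathbf w)$, and likewise $v'^z$ with $t'_z$. By (5), we can arrange $(t_z-t'_z)(w^z-w'^z)\ge0$. Since $U^z\ge D^z$, replacing $t_z$ by $t'_z$ does not increase the left side of (12).

After this replacement, Lemma 1 writes $v^z-v'^z$ as a weighted mean of the differences $\partial_zf_i(\mathbf w)-\partial_zf_i(\mathbf w')$. The weights satisfy $\|\mathbf p-\mathbf 1/r\|^2\le1/q-1/r$. By the Cauchy–Schwarz inequality, $\mathbf v-\mathbf v'$ is within $\delta\sqrt{(r-q)/q}\,\|\mathbf w-\mathbf w'\|$ of $\nabla\bar f(\mathbf w)-\nabla\bar f(\mathbf w')$. As $r-q=2F-a$, this proves (12) and uniqueness.

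The same argument applies to the continuous field defined by $t_z=(1+\tanh(w^z/\epsilon))/2$, whose value at the origin does not depend on $\epsilon$. By Brouwer's theorem, it has a zero in a ball independent of $\epsilon$. Any limit point of these zeros as $\epsilon\to0$ is a zero of $\mathcal T$. ■

*Theorem 1:* Let Assumption 1 hold and let the adversaries act as in Section IV.

1) If the regular states converge, their common limit $\overline{\mathbf w}$ satisfies $\mathbf 0\in\mathcal T(\overline{\mathbf w})$.
2) Under the hypotheses of Lemma 8, they converge to the unique zero of $\mathcal T$ from any initial states.

*Proof:* In 1), $\rho$ is bounded, so the limit is common by Lemma 5. Suppose $0\notin\mathcal T^z(\overline{\mathbf w})$. Near $\overline{\mathbf w}$, all elements of $\mathcal T^z$ then have one sign and magnitude at least some $\eta>0$. By Lemma 6, every late block moves $x^z$ by at least $\eta h_j/2$ in a fixed direction, contradicting convergence.

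For 2), apply Lemma 7 with $V(\mathbf y)=\|\mathbf y-\overline{\mathbf w}\|$, $b=0$, and $\gamma=\nu$. Condition (10) follows from (12). ■

*Corollary 1:* Let $f_i(\mathbf w)=f(\mathbf w)+\langle\mathbf b_i,\mathbf w\rangle$ with $f$ strongly convex, and put $\mathbf b^z=(b_i^z)_{i\in\mathcal V_r}$. The regular states converge to the minimizer of

$$f(\mathbf w)+\sum_z\max\{U(\mathbf b^z)w^z,\,D(\mathbf b^z)w^z\}.$$

If the entries of each $\mathbf b^z$ are symmetric about zero, the penalty is $\sum_zU(\mathbf b^z)|w^z|$.

*Proof:* Here $\delta=0$, and $\mathcal T$ is the subdifferential of the displayed function. ■

*Remark 1:* The limit is the same under all three rules of Section IV. In the long run, a flipping agent does exactly as much harm as an unwritten memory area.

## VI. Regression Results

### A. Setting

Each regular agent independently holds $N\ge1$ samples, $\mathbf Y_i=X_i\mathbf w^*+\sigma\mathbf e_i$, with $\sigma>0$. The rows of $X_i$ are independent $\mathcal N(\mathbf 0,\Sigma)$ vectors with $\Sigma\succ0$, and $\mathbf e_i$ is an independent standard Gaussian vector. The losses are $f_i(\mathbf w)=\|X_i\mathbf w-\mathbf Y_i\|^2/(2N)$. The adversaries may use any losses with Lipschitz gradients.

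Let $\omega_z=\sqrt{\Sigma_{zz}}$, and denote the root mean square prediction error by

$$R(\mathbf w)=\sqrt{\sigma^2+(\mathbf w-\mathbf w^*)^T\Sigma(\mathbf w-\mathbf w^*)}.$$

### B. A Constant Fraction of Adversaries

Let $n\to\infty$ with $a/n\to\alpha$ and $F/n\to\beta>0$. The regular agents hold the first $r$ datasets of an infinite sequence. For independent $\chi^2_N$ variables $Q_1,Q_2$ and $\varrho\in[-1,1]$, put

$$G_\varrho=\frac{(1+\varrho)Q_1-(1-\varrho)Q_2}{2N}.$$

Let $u(\varrho)$ be the mean of the quantile function of $G_\varrho$ over $J=\big[\frac{\beta}{1-\alpha},\frac{1-\beta}{1-\alpha}\big]$.

*Lemma 9:* For some $\kappa>0$, all difference quotients of $u$ lie in $[\kappa,2]$. There is a unique $\lambda\in[0,1)$ with $u(-\lambda)=0$, and $\lambda>0$ if and only if $\alpha>0$.

*Proof:* Empirical quantile functions of an integrable law converge in $L^1$ almost surely. Hence $U$, applied to $r$ independent copies of $G_\varrho$, tends to $u(\varrho)$. We have $G_{\varrho'}-G_\varrho=(\varrho'-\varrho)Z$, where $Z=(Q_1+Q_2)/(2N)$ is positive with mean $1$. By Lemma 1, the empirical difference quotients lie between the mean of the $q$ smallest $Z_i$ and $\sum_iZ_i/q$. These tend to a positive constant and to a constant at most $2$.

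Next, $u(-1)<0$ because $G_{-1}<0$. The quantile function of $G_0$ is strictly increasing and odd about $1/2$, while $J$ has midpoint $1/(2-2\alpha)$. So $u(0)\ge0$, with equality exactly when $\alpha=0$. ■

*Theorem 2:* Fix $m,N,\Sigma,\sigma,\mathbf w^*$. Let $\lambda=\lambda(\alpha,\beta,N)$ be as in Lemma 9, and let $\hat{\mathbf w}$ be the minimizer of

$$\Phi(\mathbf w)=R(\mathbf w)+\lambda\sum_z\omega_z|w^z|.\tag{13}$$

Under Assumption 1 and the attack of Section IV, almost surely and for any initial states,

$$\lim_{n\to\infty}\ \limsup_{k\to\infty}\ \max_{i\in\mathcal V_r}\|\mathbf w_i(k)-\hat{\mathbf w}\|=0.$$

*Proof:* The function $\Phi$ is Lipschitz, strictly convex, and coercive. We identify the limit of $\mathcal T$ and then apply Lemma 7 to $\Phi$.

*Step 1 (law of the gradients).* Feature $z$ and the residual at $\mathbf w$ are jointly Gaussian, with standard deviations $\omega_z$ and $R(\mathbf w)$ and correlation $\varrho_z=\partial_zR(\mathbf w)/\omega_z$. For a standardized such pair $A,B$, we have $4AB=(A+B)^2-(A-B)^2$, with independent terms. Thus $\partial_zf_i(\mathbf w)$ has the law of $\omega_zR(\mathbf w)G_{\varrho_z}$.

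Moreover, $\partial_zf_i(\mathbf w)=\langle\mathbf A_i,(\mathbf w-\mathbf w^*,1)\rangle$ for IID integrable vectors $\mathbf A_i$. The function $\mathbf v\mapsto U((\langle\mathbf A_i,\mathbf v\rangle)_i)$ is positively homogeneous. Its Lipschitz constant is at most $\sum_i\|\mathbf A_i\|/q$, which is almost surely bounded in $n$. Its convergence on a countable dense set therefore implies uniform convergence on the unit sphere. Since $R(\mathbf w)$ is comparable to $\|(\mathbf w-\mathbf w^*,1)\|$, there are $\epsilon_n\to0$ such that, at every $\mathbf w$,

$$|U^z-\omega_zR\,u(\varrho_z)|\le\epsilon_nR,\qquad|D^z+\omega_zR\,u(-\varrho_z)|\le\epsilon_nR.$$

By Lemma 9, $u(\varrho)=\kappa'(\varrho+\lambda)$ and $-u(-\varrho)=\kappa''(\varrho-\lambda)$ for some $\kappa',\kappa''\in[\kappa,2]$. A convex combination of these has the form $\kappa_z(\varrho+\theta\lambda)$ with $\kappa_z\in[\kappa,2]$ and $|\theta|\le1$. Consequently, for every $\mathbf v\in\mathcal T(\mathbf w)$ there is $\boldsymbol\zeta\in\partial\Phi(\mathbf w)$ with

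$$|v^z-\kappa_zR\,\zeta^z|\le\epsilon_nR\quad\text{for all }z.\tag{14}$$

*Step 2 (descent).* Let $V=\Phi-\min\Phi$. Along a piecewise affine path, at almost every time, each coordinate is nonzero or has zero velocity. Hence $\frac d{dt}V=\langle\boldsymbol\zeta,\dot{\mathbf y}\rangle$ for every $\boldsymbol\zeta\in\partial\Phi(\mathbf y)$. Applying (14) to the element of $\mathcal T(\mathbf y)$ nearest to $-\dot{\mathbf y}$ gives

$$\tfrac d{dt}V\le-\kappa R\|\boldsymbol\zeta\|^2+K'\epsilon_nR+K'\operatorname{dist}(-\dot{\mathbf y},\mathcal T(\mathbf y)),$$

with $K'$ independent of $n$. Fix $b>0$, and let $\{V\le b\}$ lie within distance $d_b$ of $\hat{\mathbf w}$. Where $V>b$, convexity gives $\|\boldsymbol\zeta\|\ge V/\|\mathbf y-\hat{\mathbf w}\|\ge b/d_b$. Also, $V/R$ is bounded. So (10) holds for all large $n$, and $\limsup_kV(\mathbf w_i(k))\le b$. As $b>0$ is arbitrary, the claim follows. ■

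*Corollary 2:* Let $\alpha>0$, and let $\Sigma_0$ be the correlation matrix of the features.

1) The model $\hat{\mathbf w}$ has fewer than $\|\Sigma_0\|/\lambda^2$ nonzero entries.
2) It is zero if and only if every feature has absolute correlation at most $\lambda$ with the response.
3) As $N\to\infty$, $\lambda\sqrt N$ tends to the mean $\lambda_\infty$ of the standard normal quantile function over $J$.

*Proof:* Optimality gives $|\varrho_z|=\lambda$ on the support. With $\theta_z=\omega_z(\hat w^z-w^{*z})$, we have $\boldsymbol\varrho=\Sigma_0\boldsymbol\theta/R$ and $\boldsymbol\theta^T\Sigma_0\boldsymbol\theta<R^2$. Hence $\|\boldsymbol\varrho\|^2<\|\Sigma_0\|$, proving 1). Claim 2) restates $\mathbf 0\in\partial\Phi(\mathbf 0)$.

Finally, $\sqrt NG_{-t/\sqrt N}$ tends in law to $\mathcal N(-t,1)$ with bounded second moments. So $\sqrt N\,u(-t/\sqrt N)\to\lambda_\infty-t$, and 3) follows by monotonicity. ■

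*Remark 2:* For $\alpha=\beta=1/5$, as in [1], we get $\lambda_\infty\approx0.424$. With independent features and large $N$, the model $\hat{\mathbf w}$ then keeps at most about $5.6N$ parameters, whatever $m$ is. Its size is capped by the data of a *single* agent.

*Remark 3:* Take $\alpha>0$, $\Sigma=I$, $\mathbf w^*=\mathbf 1$, and $m\ge1/\lambda^2$. Then $\hat{\mathbf w}=\mathbf 0$ for every $\sigma>0$. For large $n$, the average Hessian of any $q$ regular losses is bounded below by a fixed positive constant, by the uniform convergence argument of Step 1. Their average gradient at $\mathbf w^*$ is $O(\sigma)$, so their minimizer is within $O(\sigma)$ of $\mathbf w^*$. For small $\sigma$, SETA thus ends outside the hypercube of [1, Theorem 1], which cannot hold for all least-squares losses. None of our proofs uses that theorem.

### C. A Vanishing Fraction of Adversaries

We now fix $n$ and show that the same penalty can be beneficial. Let $\Sigma=I$, let $\mathbf w^*$ have support $S$ of size $s\ge1$, and put

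$$\mathcal L=\ln\big(mnN(2+\|\mathbf w^*\|/\sigma)\big).$$

*Theorem 3:* Suppose $F\ge n/8$, $N\ge C(s+\mathcal L)$, and $2\sqrt{n\mathcal L}\le a\le F/2$. With probability at least $1-Ce^{-\mathcal L}$, there is $\bar c>0$, depending on the losses and on $\Lambda$, with the following property. If all states start at zero, Assumption 1 holds with $c(0)\le\bar c$, and the adversaries act as in Section IV, then the regular states converge to a vector $\overline{\mathbf w}$ with

$$\operatorname{supp}\overline{\mathbf w}\subseteq S,\qquad\|\overline{\mathbf w}-\mathbf w^*\|\le C\sigma\,\frac an\sqrt{\frac sN}.\tag{15}$$

*Proof:* We build a trajectory that uses only the features in $S$, show that the attack holds all other coordinates at zero along it, and prove that SETA follows it.

The hypotheses imply $r\ge16\mathcal L$. By Lemma 3, outside probability $Ce^{-\mathcal L}$, every regular agent satisfies

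$$\Big\|\tfrac1NX_{i,S}^TX_{i,S}-I\Big\|\le\tfrac18,\qquad\|\mathbf e_i\|\le2\sqrt N,\qquad\|\mathbf e_i^\perp\|\ge\tfrac12\sqrt N,\tag{16}$$

and every column of $X_i$ has squared norm at most $2N$. Here $X_{i,S}$ collects the columns in $S$, and $\mathbf e_i^\perp$ is the part of $\mathbf e_i$ orthogonal to them.

*Step 1 (reference curve).* Let $\mathcal T_S$ be the map (5) for the losses restricted to $\mathbb R^S$. By (16), Lemma 8 applies with $\mu=7/8$ and $\delta=1/8$. So (12) holds with $\nu=1/2$, and $\mathcal T_S$ has a zero $\overline{\mathbf w}$.

By Lemma 4, let $\boldsymbol\Gamma$ solve $\dot{\boldsymbol\Gamma}\in-\mathcal T_S(\boldsymbol\Gamma)$ with $\boldsymbol\Gamma(0)=\mathbf 0$. Put $\mathbf v_0=(U^z(\mathbf 0))_{z\in S}\in\mathcal T_S(\mathbf 0)$. By (12), the solution is unique, tends to $\overline{\mathbf w}$, and satisfies

$$\|\boldsymbol\Gamma(t+\tau)-\boldsymbol\Gamma(t)\|\le e^{-t/2}\|\boldsymbol\Gamma(\tau)\|\le e^{-t/2}\tau\|\mathbf v_0\|.$$

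Its length is thus at most $2\|\mathbf v_0\|$. By $U(\mathbf g)^2\le\|\mathbf g\|^2/q$ and (16), this is at most $C(\|\mathbf w^*\|+\sigma)$. For $\eta=\sigma/(32n\sqrt N)$, the curve has an $\eta$-net of at most $Ce^{\mathcal L}/m$ points. The net depends only on the $X_{i,S}$ and the $\mathbf e_i$.

*Step 2 (irrelevant features).* Condition on these variables, subject to (16). For a net point $\mathbf w$ and $z\notin S$, the entries $g_i=\partial_zf_i(\mathbf w)$ are independent centered Gaussians. Their standard deviations are $\|X_i\mathbf w-\mathbf Y_i\|/N\ge\sigma/(2\sqrt N)$.

By Lemma 2, $\mathbf g$ is balanced outside probability $2e^{-2\mathcal L}$. Each $|g_i|$ is below $\sigma/(8\sqrt N)$ with probability at most $1/4$. By Hoeffding's inequality, at most $r/2<q+1$ entries are that small, outside probability $e^{-r/8}\le e^{-2\mathcal L}$. Lemma 2 then gives $U^z(\mathbf w)\ge4\eta$ and $D^z(\mathbf w)\le-4\eta$.

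A union bound over the net and over $z$ costs $Ce^{-\mathcal L}$. By (16) and the column bound, $U^z$ and $D^z$ are 2-Lipschitz on $\mathbb R^S$. Hence

$$U^z(\boldsymbol\Gamma(t))\ge2\eta,\qquad D^z(\boldsymbol\Gamma(t))\le-2\eta\qquad\forall\,t\ge0,\ z\notin S.\tag{17}$$

*Step 3 (tracking).* Choose $L$ so that all $U^z$ and $D^z$ are $(L/\sqrt m)$-Lipschitz on $\mathbb R^m$. Put $\epsilon_0=\min\{1,\eta/(2L+1)\}$ and

$$W(\mathbf y,t)=\|\mathbf y_S-\boldsymbol\Gamma(t)\|+\|\mathbf y_{S^c}\|_1.$$

Consider a piecewise affine path with $W\le\epsilon_0$ and $\operatorname{dist}(-\dot{\mathbf y},\mathcal T(\mathbf y))\le d\le\eta/2$. By (17), each nonzero coordinate outside $S$ approaches zero at speed at least $\eta/2\ge(L+\frac12)\epsilon_0$. Together with (12), this gives, almost everywhere,

$$\tfrac d{dt}\|\mathbf y_{S^c}\|_1\le-(L+\tfrac12)\|\mathbf y_{S^c}\|_1,$$

$$\tfrac d{dt}\|\mathbf y_S-\boldsymbol\Gamma\|\le-\tfrac12\|\mathbf y_S-\boldsymbol\Gamma\|+L\|\mathbf y_{S^c}\|_1+d.$$

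Therefore $\dot W\le-W/2+d$.

Start the blocks at $k_0=0$, and let $W_j=W(\mathbf x(k_j),h_0+\dots+h_{j-1})$ and $B=3+\sup_t\|\boldsymbol\Gamma(t)\|$. We claim that $W_j\le\epsilon_0/2$ and $\rho_j\le B$ for all $j$, if $\bar c$ is small. This holds for $j=0$. Assume it for $j$. Since $h_j\le2\sqrt{\bar c}$ and the constants of Lemma 6 are uniform, the next block has $W\le\epsilon_0$, $d\le\eta/2$, and $\rho_{j+1}\le B$. Moreover,

$$W_{j+1}\le e^{-h_j/2}W_j+KBh_j^2\le\epsilon_0/2.$$

This proves the claim, and the same recursion gives $W_j\to0$. The regular states thus converge to $\overline{\mathbf w}$, extended by zeros outside $S$.

*Step 4 (error).* Condition on the $X_i$, subject to the column bound. For $z\in S$, the entries $g_i=\partial_zf_i(\mathbf w^*)$ are independent centered Gaussians of variance at most $2\sigma^2/N$. By Lemmas 2 and 3, outside probability $Ce^{-\mathcal L}$, all these $s$ vectors are balanced and satisfy $\|\mathbf g\|^2\le18r\sigma^2/N$.

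Since $q\ge n/2$ and $F\ge n/8$, Lemma 2 bounds $|U^z(\mathbf w^*)|$ and $|D^z(\mathbf w^*)|$ by $C\sigma a/(n\sqrt N)$. For any $\mathbf v\in\mathcal T_S(\mathbf w^*)$, (12) gives $\|\overline{\mathbf w}-\mathbf w^*\|\le2\|\mathbf v\|$, which proves (15). ■

*Remark 4:* For $a=\lceil2\sqrt{n\mathcal L}\rceil$, the error is at most $C\sigma\sqrt{s\mathcal L/(nN)}$. With $nN$ pooled samples, the minimax error over $s$-sparse vectors has order $\sigma\sqrt{s\ln(m/s)/(nN)}$ [22]. The two orders agree when $s\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, and $n$, $N$, and $\|\mathbf w^*\|/\sigma$ are at most polynomial in $m$. The agents know neither $s$ nor $\sigma$.

*Remark 5:* Attack-free centralized gradient descent serves as the ideal baseline in [1]. Started at zero, it stays in the span of the $nN$ samples, which is a uniformly random subspace. Its mean squared error is therefore at least $(1-nN/m)\|\mathbf w^*\|^2$. When $m\gg nN$, SETA under attack can outperform it by an arbitrarily large factor.

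## VII. Conclusion

We showed that the limits of SETA under model flipping obey Lasso-type conditions, with weights set by the spread of the regular gradients. In Gaussian regression with many agents, the learned model tends to an explicit square-root Lasso. A constant fraction of adversaries can then erase a dense model, while under the hypotheses of Theorem 3 a small number of them selects a sparse one.

This agrees qualitatively with [1], where the damage grows with data heterogeneity and with the number of adversaries. Our convergence results do not cover the neural networks tested there, and they concern flipping or silent agents only. Natural next steps are to treat stochastic gradients, and to study whether deliberately posted zeros can regularize SETA when arbitrary adversaries are also present.
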